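# SPLINE SMOOTHING OF HIGH ORDER AND THE LOSS OF $L_2$-EFFICIENCY AT THE BOUNDARY

Claude

*Autonomous unpublished manuscript*

For Gaussian regression on $n$ equidistant points over a Sobolev class of fixed order $m$, Pinsker's constant gives the minimax risk both in the design norm and in $L_2$. We let $m\to\infty$ and allow the radius of the class to vary, assuming that an explicit effective dimension $N$ is $o(n)$. The risk in the design norm is then asymptotic to $N/n$. The $L_2$-risk contains a further term $n^{-1}e^{\Lambda(1+o(1))}$, where $\Lambda=m(2N-m)/n$, which no estimator avoids. We determine how this exponent falls when $o(N)$ observations are added at optimal nonrandom points. If $\Lambda/\log N\to\infty$, then $(2/\pi^2+o(1))\Lambda$ additional observations are necessary and sufficient to bring the $L_2$-risk back to $N/n$.

*Key words and phrases.* Asymptotic minimax risk, smoothing splines, boundary effects, Runge phenomenon, regression design.

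## 1. Introduction and main result.

Few curve estimation problems have a minimax risk that is known down to its constant. The basic example is the filtering problem of Pinsker (1980). Nussbaum (1985) carried Pinsker's constant over to regression on an interval; see also Speckman (1985). His theorem shows that two features of the problem do not matter. The constant is the same with or without periodic boundary conditions, and it is the same whether loss is measured at the design points or in $L_2$. Later refinements, such as Golubev and Nussbaum (1990) and Allard (2025), also keep the order of smoothness fixed.

We ask how far this theorem can be made uniform in the order. Both features turn out to matter. At a first threshold the missing boundary conditions change the constant. At a second the two losses separate, and the equidistant design itself becomes inefficient. Our main result measures this inefficiency and the number of observations needed to repair it.

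The observations are
$$y_j=f(x_j)+\xi_j,\qquad x_j=(j-1)h,\quad h=1/(n-1),\quad j=1,\dots,n,$$
with independent $N(0,1)$ errors. Let $\|\cdot\|$ be the norm of $L_2[0,1]$, and put $\|f\|_n^2=n^{-1}\sum f^2(x_j)$. The function $f$ lies in
$$W_2^m(P)=\{f\in W_2^m[0,1]:\ \|D^mf\|^2\le P\}.$$
Let $R_n^\circ$ be the minimax risk, over all estimators, for the loss $\|\hat f-f\|_n^2$. Let $R_n(r)$ be the minimax risk for the loss $\|\hat f-f\|^2$ when at most $r$ further observations of the same kind may be taken, at points of $[0,1]$ chosen optimally in advance. Put
$$J=\big(nP(2m+1)\big)^{1/(2m+1)}\Big(\frac{m}{\pi(m+1)}\Big)^{2m/(2m+1)}.$$
Nussbaum's theorem states that, for fixed $m$ and $P$,
$$nR_n^\circ\sim J,\qquad nR_n(0)\sim J.\tag{1.1}$$

We need two functions. Let $K,E$ be the complete elliptic integrals of modulus $k\in(0,1)$, and $K',E'$ those of the complementary modulus. Put $\Phi(\tau)=1$ for $\tau\le\tau_0=4/(\pi e)$, and define $\Phi$ on $(\tau_0,\infty)$ by
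$$\tau=\frac{4K\sqrt k}{\pi^2}\exp\Big\{\frac K\pi\big((1+k^2)K'-2E'\big)\Big\},\qquad \Phi=\frac12+\frac{2K}{\pi^2}\big(2E-(1-k^2)K\big).\tag{1.2}$$
Put $\Psi(0)=1$ and $\Psi(\alpha)=0$ for $\alpha\ge2/\pi^2$, and define $\Psi$ in between by
$$\alpha=\frac{EE'-KE'+k^2KK'}{\pi E'^2},\qquad \Psi=1-\Big(\frac{kK'}{E'}\Big)^2.\tag{1.3}$$
The usual differentiation formulas and Legendre's relation $EK'+E'K-KK'=\pi/2$ give
$$\frac{d\log\tau}{dK}=\frac{2EK'}{\pi K},\quad \frac{d\Phi}{dK}=\frac{4E}{\pi^2},\quad \frac d{dk}\frac{kK'}{E'}=\frac{(K'-E')(E'-k^2K')}{(1-k^2)E'^2}>0,\quad \frac{d\Psi}{d\alpha}=-\frac{\pi K'}K.$$
So both functions are well defined, continuous and monotone. We shall see that $\Phi(\tau)>\tau$, and that $\Phi(\tau)-\tau\to1/2$ as $\tau\to\infty$. Finally put
$$N=m\,\Phi(J/m),\qquad \Lambda=m(2N-m)/n.$$
Note that $N\asymp m+J$.

**THEOREM 1.** *Let $m=m_n\to\infty$ and $P=P_n>0$ be such that $N=o(n)$, and let $r=r_n=o(N)$. Then*

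(i) $nR_n^\circ=N(1+o(1))$;

(ii) $nR_n(r)=N(1+o(1))+\exp\{\Lambda(\Psi(r/\Lambda)+o(1))\}$;

(iii) *if $\liminf r/\Lambda>2/\pi^2$, then $nR_n(r)=N(1+o(1))$.*

For a fixed radius, the theorem and (1.1) give the following.

**COROLLARY.** *Let $P$ be fixed and $m=o(n)$.*

(a) *Each relation in (1.1) holds if and only if $m=o(n^{1/(2m+1)})$.*

(b) *Let $m^2\sim c\,n\log n$ with $c>0$. Then $R_n^\circ\sim m/n$. Moreover $R_n(0)\sim m/n$ if $c<1/2$, while $R_n(0)=n^{c-1+o(1)}$ if $c>1/2$.*

(c) *Let $m^2/(n\log n)\to\infty$ and $rn/m^2\to\alpha<\infty$. If $\alpha>2/\pi^2$, then $R_n(r)\sim m/n$. If $\alpha<2/\pi^2$, then $R_n(r)$ grows faster than every power of $n$.*

The closest statistical work is Zhu (2021). She finds minimax rates for growing order, with unspecified constants, for random designs and for classes in which the lower derivatives are also bounded. Her change of regime at $n\approx m^{2m+1}$ corresponds to $J\asymp m$.

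The exponential term is a form of Runge's phenomenon. Coppersmith and Rivlin (1992) showed that a polynomial of degree $m$ bounded at $n$ equidistant points can be exponentially large in $m^2/n$ between them. Rakhmanov (1996, 2007) developed the precise theory, and we do not regard the exponent for polynomials with $r=0$ as new. Platte, Trefethen and Kuijlaars (2011) and Adcock, Platte and Shadrin (2019) deduced limits on stable approximation. Extra nodes near the ends of a grid are a familiar device in quadrature (Alpert, 1999). What Theorem 1 adds is the exact exponent for the Sobolev class with varying radius, its dependence $\Psi$ on the number of added points, and the threshold $2/\pi^2$.

Section 2 gives two general risk bounds, and Section 3 an auxiliary eigenvalue count. Section 4 contains the key estimate, a Markov-type inequality with the exact growth constant. Section 5 solves the sampling problem near the endpoints, and Section 6 completes the proof. Our use of logarithmic potentials follows Rakhmanov (1996) and Saff and Totik (1997).

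The letters $C,c$ denote positive constants independent of $n$, $m$, $P$ and $f$. They may depend on auxiliary parameters that are held fixed. Throughout, $m$ is sufficiently large.

## 2. Two risk bounds.

Let $X$ be the list of all observation points, including the added ones, and let $\|\cdot\|_*$ be either $\|\cdot\|$ or $\|\cdot\|_n$. For $\omega>0$ put
$$|f|_\omega=\omega^{-m}\|D^mf\|,\qquad H(f)=\|f\|^2+|f|_\omega^2,\qquad Q(f)=\sum_{x\in X}f^2(x)+n|f|_\omega^2 .$$
For $n\ge m$, both $H$ and $Q$ are squared Hilbert norms on $W_2^m$. The next two lemmas are standard.

**LEMMA 2.1.** *Let $g_1,\dots,g_d$ be orthonormal for $\|\cdot\|_*$, with $\sum_Xg_j^2\le I$ for each $j$. Suppose $\|D^mf\|^2\le a\|f\|_*^2$ on their span. Then the minimax risk is at least $d/(I+\pi^2da/P)$.*

PROOF. Give the coefficients of $f=\sum\vartheta_jg_j$ independent densities $t^{-1}\cos^2(\pi\vartheta/2t)$ on $[-t,t]$, where $t^2=P/(da)$. If $a=0$, let $t\to\infty$. This prior is carried by $W_2^m(P)$.

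By the van Trees inequality (Gill and Levit, 1995), the Bayes risk for a scalar parameter is at least the reciprocal of the sum of the Fisher informations of the data and the prior. For $\vartheta_j$, given the other coefficients, this sum is at most $I+\pi^2/t^2$. Now sum over $j$. □

**LEMMA 2.2.** *Let $\tilde f$ be the smoothing spline, which minimizes the residual sum of squares plus $n|\cdot|_\omega^2$. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of the form $n\|\cdot\|_*^2$ relative to $Q$. Then, for $f\in W_2^m(P)$,*
$$n\,\mathbb E_f\|\tilde f-f\|_*^2\le\sum_j\kappa_j+\kappa_1nP\omega^{-2m}.$$

PROOF. For all $g$ we have $Q(\tilde f-f,g)=\sum_X\xi_xg(x)-n\omega^{-2m}\langle D^mf,D^mg\rangle$. So the value of $Q$ on the bias is at most $nP\omega^{-2m}$. Also, each coordinate of $\tilde f$ in a $Q$-orthonormal basis has variance at most 1. □

## 3. Eigenvalues and noncircularity.

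Let $\omega_1^{2m}\le\omega_2^{2m}\le\cdots$ be the eigenvalues of $\|D^mf\|^2$ relative to $\|f\|^2$ on $W_2^m$, with orthonormal eigenfunctions $\varphi_j$. The first $m$ eigenvalues vanish. Put $\nu(\omega)=\#\{j:\omega_j\le\omega\}$.

The map $f\mapsto D^mf$ identifies the nonzero eigenvalues with those of the same form on $\mathring W_2^m$, the subspace whose derivatives of order less than $m$ vanish at both ends. The periodic space lies between $\mathring W_2^m$ and $W_2^m$. Hence
$$\omega/\pi-1\le\nu(\omega)\le\omega/\pi+m+1.\tag{3.1}$$

For $b>0$ and $a=kb$, let $\Delta(z)=((z^2-a^2)(z^2-b^2))^{1/2}\sim z^2$ in the upper half-plane. Its boundary values on $(0,a)$, $(a,b)$ and $(b,\infty)$ are $-|\Delta|$, $i|\Delta|$ and $|\Delta|$. The measure $dx/|\Delta|$ is invariant under $x\mapsto ab/x$, and
$$\int_0^a\frac{dx}{|\Delta|}=\frac Kb,\quad\int_0^a\frac{x^2dx}{|\Delta|}=b(K-E),\quad\int_a^b\frac{dx}{|\Delta|}=\frac{K'}b,\quad\int_a^b\frac{x^2dx}{|\Delta|}=bE'.\tag{3.2}$$

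**LEMMA 3.1.** *Let $\tau,\Phi$ be as in (1.2), and put $b=2K/\pi$, $a=kb$, $t=\pi\tau/2$. Then $a<t<b$. There is a bounded $v\ge0$ on $(0,\infty)$, vanishing on $(a,b)$, such that $V(z)=\int_0^\infty\log|1-z^2/x^2|\,v(x)\,dx$ satisfies:*

(i) *$V(x)\le-\log^+(|x|/t)$ on $\mathbb R$, with equality for $|x|\le a$ and for $|x|\ge b$;*

(ii) *$V(z)-|\operatorname{Im}z|+\log(1+|z|)$ is bounded;*

(iii) $\mu:=2\int_0^av=\Phi-1$.

PROOF. Put $x_*^2=b^2(1-E/K)$ and $A(z)=-i\int_0^z(w^2-x_*^2)\,dw/\Delta(w)$. By (3.2) and Legendre's relation, $A(a)=0$ and $A(b)=-1$. In particular $x_*<a$. Thus $iA\ge0$ on $[0,a]$, the function $A$ decreases from $0$ to $-1$ on $[a,b]$, and $i(A+1)\ge0$ on $[b,\infty)$. Also $A$ is real on the imaginary axis. At infinity,
$$A(z)=-iz-1+i\beta/z+O(z^{-3}),\qquad\beta=(a^2+b^2)/2-x_*^2=\Phi-1/2.$$

Put $v(x)=-\operatorname{Im}A(x)/(\pi x)$. The function $\operatorname{Re}\int_0^zA(w)\,dw/w$, reflected in the real axis, satisfies (ii) and has the same Riesz measure as $V$. Its difference from $V$ is harmonic, even, zero at $0$, and bounded on one side by a multiple of $|z|$. So it equals $V$.

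On $(0,\infty)$ we get $xV'(x)=\operatorname{Re}A(x)$. Hence $V$ is concave in $\log x$, and (i) holds with $t$ defined by $\log t=-\int_a^bA'(x)\log x\,dx$. This $t$ lies in $(a,b)$. To evaluate it, symmetrize under $x\mapsto ab/x$ and use $(|\Delta|/x)'=-(x^2-a^2b^2/x^2)/|\Delta|$:
$$\log\frac t{\sqrt{ab}}=\frac12\int_a^b\frac{|\Delta|}{x^2}\,dx=b\Big(\frac{1+k^2}2K'-E'\Big).$$
This agrees with (1.2).

For (iii), integrate $(A^2+2A)\,dz/z$ around a large quarter disc and take imaginary parts. The segment $[0,a]$ contributes $-2\pi\int_0^av$, the arc contributes $(2\beta-1)\pi/2+o(1)$, and the rest contributes nothing. □

Since $E\ge1$ and $(1-k^2)K^2\le\pi^2/4$, we have $\Phi\ge2b/\pi>\tau$. As $k\to1$, we have $b-a\to0$ and $\Phi-2b/\pi\to1/2$. Hence $\Phi-\tau\to1/2$.

We shall repeatedly replace a measure by points, using the following *counting principle*, which is integration by parts. If two distribution functions on an interval differ by $O(1)$, then the corresponding integrals of a function $\phi$ differ by $O(\sup|\phi|+\operatorname{Var}\phi)$.

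**LEMMA 3.2.** *As $m\to\infty$, $\nu(\pi m\tau)\sim m\Phi(\tau)$ uniformly in $\tau>0$.*

PROOF. Fix $k$. By (3.1), monotonicity, and the continuity of $\Phi$, it suffices to prove $\liminf\nu(2mt')/m\ge1+\mu$ for $t'>t$, and $\limsup\nu(2mt')/m\le1+\mu$ for $t'<t$.

Put $V_0(z)=\int_0^a\log|z^2-x^2|\,v\,dx$ and $V_1=V-V_0$. Define $z_j\in[0,a]$ by $m\int_0^{z_j}v=j$, and $w_j>b$ by $m\int_b^{w_j}v=j$. Let
$$q(z)=\prod_{j=0}^{[m\mu/2]}(z^2-z_j^2),\qquad g(z)=e^{mV_1(0)}\prod_{j\ge1}(1-z^2/w_j^2).$$
The integrands defining $V_0$ and $V$ have at most two monotone pieces in $x$. The counting principle therefore gives
$$\log|q|\le mV_0+C\log m\ \text{ on }[-t,t],\qquad\log|q|\ge mV_0-C\ \text{ for }|z|\ge b,$$
$$\log|g|\le mV_1+C\log(m+|z|)\ \text{ on }\mathbb C,\qquad\log|g|\ge mV_1-C\ \text{ on }[-a,a].$$
For the two upper bounds, first move $z$ vertically until $|\operatorname{Im}z|\ge1/m$. This increases $|q|$ and $|g|$, and changes $mV_0$ and $mV_1$ by $O(1)$. The lower bound for $q$ uses $\deg q\ge m\mu$ and $b>1$.

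Shift the interval to $[-1/2,1/2]$. To $u\in\mathring W_2^m$ attach $F(z)=\int u(x)e^{2imzx}dx$.

*Lower bound.* Let $l$ be a large fixed integer, and let $p$ be any polynomial of degree at most $m\mu-l$. The function $\log|p(z)(z+i)^l|-mV_0(z)$ is subharmonic off $[-a,a]$ and bounded above. So its maximum is attained on $[-a,a]$. Hence $F=pg$ has exponential type at most $m$, and
$$|F(x)|\le m^C(1+|x|)^{-1}e^{mV(x)}\max_{[-a,a]}|F|,\qquad x\in\mathbb R.$$
By (i) and the Paley–Wiener theorem, $F$ comes from some $u\in\mathring W_2^m$. Since $|F|\le\|u\|$ on $\mathbb R$, Plancherel's formula gives $\|D^mu\|\le m^C(2mt)^m\|u\|$. These $u$ form a space of dimension $m\mu-O(1)$.

*Upper bound.* Let $l=[\varepsilon m]$. Divisibility of $F$ by $z^lq$ imposes at most $m(\mu+\varepsilon)+2$ linear conditions. Suppose that $u$ satisfies them, that $\|u\|=1$, and that $\|D^mu\|\le(2mt')^m$ with $t'<t$. Then $|F(z)|\le e^{m|\operatorname{Im}z|}\min(1,|t/z|^m)$.

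Let $\psi$ map $\Omega=\mathbb C\setminus\{x\in\mathbb R:|x|\ge b\}$ conformally onto the unit disc, with $\psi(0)=0$. The function $\log|F/(q\psi^l)|-mV_1$ is subharmonic in $\Omega$. It is bounded above by (ii), and its boundary values are at most $C$ by (i). Hence $|F|\le m^Ce^{-cl}$ on $[-t,t]$. Also $\int_{|x|>t}|F|^2\le(\pi/m)(t'/t)^{2m}$. For large $m$ this contradicts $\int|F|^2=\pi/m$. So $\nu(2mt')-m\le m(\mu+\varepsilon)+2$. □

For $\omega\ge m$ and fixed $\varepsilon>0$, (3.1) also gives
$$\sum_{\omega_j>(1+\varepsilon)\omega}(\omega/\omega_j)^{2m-1}\le C\omega(1+\varepsilon)^{-2m}.\tag{3.3}$$

## 4. The Sobolev class near an endpoint.

From now on $\omega\ge m$. Let $G$ represent evaluation at $0$, so that $H(G,f)=f(0)$ for all $f$. Put $T=G(0)=H(G)$.

**LEMMA 4.1.** *We have $T\sim m^2(2\Phi(\omega/\pi m)-1)\asymp m\omega$ and $|G|_\omega^2\le T/(2m)$.*

PROOF. For $j>m$, test the eigenvalue equation of $\varphi_j$ against $x\varphi_j'$. Since $D^m\varphi_j(1)=0$, this gives $(\varphi_j^2(1)-1)/2=m-1/2$. By reflection, $\varphi_j^2(0)=2m$. For $j\le m$ take the Legendre polynomials, for which $\varphi_j^2(0)=2j-1$. Hence
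$$T=m^2+2m\sum_{j>m}\big(1+(\omega_j/\omega)^{2m}\big)^{-1}.$$
Lemma 3.2 and (3.3) now give the first claim.

The function $G$ minimizes $H$ among functions with the value $T$ at $0$. So for $\theta\le1$,
$$H(G)\le H(G(\theta\,\cdot))\le\theta^{-1}\|G\|^2+\theta^{2m-1}|G|_\omega^2.$$
Differentiating at $\theta=1$ gives $\|G\|^2\ge(2m-1)|G|_\omega^2$. □

Put $\ell=1/\lceil8\omega/m\rceil$, so that $T\ell\asymp m^2$. Let $I\subset[0,1]$ be an interval of length $\ell$, and let $p$ be the Taylor polynomial of $f$ of degree $m-1$ at an end of $I$. A subscript $I$ will mean that integrals are taken over $I$. Since $(2\ell\omega)^m/m!\le(e/4)^m$, Taylor's formula gives
$$|f-p|+\ell\,|f'-p'|\le\ell^{-1/2}|f|_{\omega,I}\quad\text{on }I.\tag{4.1}$$
Expansion in Legendre polynomials shows that, for $I=[x',x'']$,
$$\sup_Ip^2\le m^2\ell^{-1}\|p\|_I^2,\qquad\int_I(x-x')(x''-x)\,p'^2\le m^2\|p\|_I^2.$$
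The first inequality and (4.1) give
$$\sup_If^2+\sup_Ip^2\le CT\,H_I(f),\qquad\|f\|_n^2\le Cm^2(1+h/\ell)H(f).\tag{4.2}$$

Now let $\delta\le\ell/4$ be a positive multiple of $h$. Apply the second inequality on the intervals $[i\ell/2,\,i\ell/2+\ell]$. This gives $\int_\delta^{1-\delta}f'^2\le CTH(f)/\delta$, and therefore
$$\Big|\int_\delta^{1-\delta}f^2-h\sum_{\delta\le x_j<1-\delta}f^2(x_j)\Big|\le Ch\,(T/\delta)^{1/2}H(f).\tag{4.3}$$

Write $a_j(f)=D^jf(0)/j!$ for $j<m$. The Bernstein–Walsh and Cauchy inequalities turn (4.2) into
$$|a_j(f)|\le e^{Cm}\ell^{-j}(TH(f))^{1/2}.\tag{4.4}$$
We need a much sharper bound. For the half-line, exact constants were found by Kalyabin (2004). The following argument works on the interval, uniformly in $\omega\ge m$.

**THEOREM 4.1.** *For $1\le j\le m/7$ and all $f\in W_2^m$,*
$$a_j(G)=\frac{(-1)^jT^{j+1}}{j!\,(j+1)!}\,e^{O(j^2/m)},\qquad|a_j(f)|\le C\,(TH(f))^{1/2}\frac{T^je^{Cj^2/m}}{j!\,(j-1)!}.$$

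PROOF. Extend functions by zero beyond $1$, and put $f^\#(z)=\int_0^1f(x)x^zdx$. This transform continues meromorphically to $\operatorname{Re}z>-m-1/2$. Its only possible poles are simple, lie at the points $-1-j$, and have residues $a_j(f)$.

Let $\sigma(\theta)=\int f(\theta x)G(x)\,dx$. For $-1<\operatorname{Re}z<0$,
$$f^\#(z)\,G^\#(-1-z)=\int_0^\infty\sigma(\theta)\theta^zd\theta.$$
For $\theta\le1$, the reproducing property of $G$ gives $|\sigma(\theta)-f(0)|\le\theta^{m-1/2}|f|_\omega|G|_\omega$. For $\theta\ge1$ we have $|\sigma(\theta)|\le\theta^{-1/2}\|f\|\,\|G\|$. Continuing the identity to $z=-1-j$, and using $G^\#(j)=0$ for $1\le j<m$, we obtain
$$|a_j(f)\,(G^\#)'(j)|\le C(TH(f))^{1/2}.\tag{4.5}$$

For $f=G$ we also have $\sigma(\theta)=\theta^{-1}\sigma(1/\theta)$. With Lemma 4.1, this gives
$$\Big|G^\#(z)\,G^\#(-1-z)+\frac T{z(z+1)}\Big|\le\frac{2T}{m(m-1)},\qquad|z|\le m/2.$$
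Define
$$\chi(z)=G^\#(z)\,T^z\,\Gamma(1-z)/\Gamma(1+z).$$
All poles cancel, so $\chi$ is analytic for $|z|<m$. Also $\chi(0)=G^\#(0)=1$. The last inequality reads
$$|\chi(z)\chi(-1-z)-1|\le\frac{2|z(z+1)|}{m(m-1)}.$$
Hence $\chi(-1)=1$, and $\chi$ has no zeros in $|z|\le m/4$.

Next we show that $|G^\#(z)|\le e^{Cm}\ell^{\operatorname{Re}z}$ on the circle $|z|=[m/4]-1/2$. On $[0,\ell]$, integrate the Taylor polynomial of $G$ term by term and use (4.4). The Taylor remainder is at most $(x/\ell)^{m-1/2}(T/\ell)^{1/2}$. So this part of the integral obeys the bound.

For the other part, let $f_z$ equal $x^z$ on $[\ell,1]$, continued to $[0,\ell]$ by its Taylor polynomial at $\ell$. Then $|f_z|\le e^{Cm}\ell^{\operatorname{Re}z}$ on $[0,\ell]$, and $|f_z|_\omega\le e^{Cm}\ell^{\operatorname{Re}z+1/2}$. The bound now follows from
$$\int_\ell^1Gx^zdx=f_z(0)-\int_0^\ell Gf_z-\omega^{-2m}\int_0^1D^mG\,D^mf_z.$$

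On the same circle, Stirling's formula and the reflection formula give $|\Gamma(1\pm z)|=m^{\pm\operatorname{Re}z}e^{O(m)}$. Since $T\ell\asymp m^2$, we get $|\chi|\le e^{Cm}$ there. By the Borel–Carathéodory inequality, $\log\chi(z)=\chi'(0)z+O(|z|^2/m)$ for $|z|\le m/6$.

The function $\chi$ is positive on the real diameter, and $\chi(-1)=1$. Hence $\chi'(0)=O(1/m)$, and
$$\log\chi(z)=O(|z|^2/m),\qquad1\le|z|\le m/6.$$
The residue of $G^\#$ at $-1-j$ gives the first assertion. The second follows from (4.5), because $|(G^\#)'(j)|=\chi(j)T^{-j}j!\,(j-1)!$. □

For the rest of the paper $m\le\omega=o(n)$. Put
$$\Lambda_\omega=Th,\qquad\lambda=\max\big(\Lambda_\omega,\sqrt{\log m}\big).$$
Then $\lambda\to\infty$, $\lambda=o(m)$ and $\lambda h=o(\ell)$. Near $0$ we regard functions as functions of $s=x/(\lambda h)$. In this variable the design points are $0,1/\lambda,2/\lambda,\dots$.

**LEMMA 4.2.** *Let $p$ be the Taylor polynomial of $f$ at $0$. Uniformly in $f$, and locally uniformly in $s\in\mathbb C$,*
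$$|p(s)|\le(TH(f))^{1/2}\exp\{\lambda(2|\operatorname{Im}\sqrt s|+o(1))\}.$$

PROOF. Normalize so that $TH(f)=1$, and note that $T|x|\le\lambda^2|s|$. By (4.4), the terms of $p$ with $j>m/7$ sum to $o(1)$. By Theorem 4.1, those with $C\lambda<j\le m/7$ sum to $O(1)$. For the remaining terms, $j^2/m=o(\lambda)$. Hence $|p|\le\exp\{\lambda(2|s|^{1/2}+o(1))\}$. Also $|p|\le C$ for $s\ge0$, by (4.2).

Now consider $\lambda^{-1}\log|p(w^2)|-2\operatorname{Im}w$ on the quarter disc of radius $W$ in the first quadrant. It is subharmonic, at most $o(1)$ on both radii, and at most $2W+o(1)$ on the arc. The arc has harmonic measure $O(|w|^2/W^2)$. Let $W\to\infty$. □

## 5. Sampling in the boundary layer.

The Riesz measure of $2|\operatorname{Im}\sqrt s|$ has the density $\rho_0(s)=1/(\pi\sqrt s)$ on $(0,\infty)$. On the same scale the design has density 1. The deficit $\int(\rho_0-1)_+$ equals $1/\pi^2$ at each end, which is the source of the threshold in Theorem 1. The next lemma describes the case in which only part of the deficit is filled.

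**LEMMA 5.1.** *Let $k\in[0,1)$, and let $\alpha,\Psi$ be as in (1.3), with $\alpha=0$ and $\Psi=1$ for $k=0$. Put $b=1/(2E')\le1/2$ and $a=kb$. There is a density $0\le\rho\le C\rho_0$ with the following properties.*

(i) *$\rho\ge1$ on $(0,a^2)$, $\rho=1$ on $(a^2,b^2]$, and $\rho$ decreases strictly beyond $b^2$. Moreover $\int(\rho-1)_+=\alpha/2$.*

(ii) *$\rho-\rho_0=O(s^{-3/2})$ at infinity, and $\int(\rho-\rho_0)=0$.*

(iii) *The continuous function*
$$U(s)=2|\operatorname{Im}\sqrt s|+\int_0^\infty\log|s-y|\,(\rho-\rho_0)(y)\,dy$$
*equals $\Psi/2$ on $[0,a^2]$, decreases on $[a^2,b^2]$, and vanishes on $[b^2,\infty)$. The integral tends to $0$ as $s\to\infty$.*

PROOF. Put $w_*^2=a^2K'/E'$, with $w_*=0$ if $k=0$. Then $a\le w_*<b$. In the first quadrant define
$$B(w)=-i\int_w^\infty\frac{z^2-w_*^2}{z^2\Delta(z)}\,dz=-\frac iw+O(w^{-3}).$$
By (3.2) and the substitution $z\mapsto ab/z$, we have $B(b)=-i\pi/(2bE')=-i\pi$, and $B(a)=B(b)$ if $k>0$. Thus $B$ is imaginary on $(0,a)$ and on $(b,\infty)$. On $(a,b)$ it has imaginary part $-\pi$ and negative real part. It is real on the imaginary axis.

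Put $\rho(s)=-\operatorname{Im}B(\sqrt s)/\pi$, and define $U(s)=\operatorname{Re}\int_{b^2}^sB(\sqrt y)\,dy$, reflected in the real axis. The sign and monotonicity claims follow from the preceding description. Integration by parts and (3.2) give
$$U(0)=\int_a^b\frac{w^2-w_*^2}{|\Delta|}\,dw=\frac\Psi2,\qquad\int(\rho-1)_+=\frac1\pi\int_0^a\frac{w_*^2-w^2}{|\Delta|}\,dw=\frac\alpha2.$$
The expansion of $B$ gives $\rho-\rho_0=O(s^{-3/2})$ and $U-2|\operatorname{Im}\sqrt s|\to0$ at infinity. The last function has Riesz measure $(\rho-\rho_0)\,ds$. Liouville's theorem then gives both the representation in (iii) and $\int(\rho-\rho_0)=0$. □

Let $\sigma\le C\rho_0$ be a density on $[0,S]$. We say that a finite set $Z\subset[0,S]$ *follows* $\sigma$ if its counting function is $\lambda\int_0^y\sigma+O(1)$ and its points are at least $\lambda^{-3}$ apart. Let $q_Z$ be the monic polynomial with zero set $Z$. The counting principle, applied to $\log\max(|s-y|,\lambda^{-4})$, gives
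$$|q_Z(s)|=\operatorname{dist}(s,Z)\exp\Big\{\lambda\int_0^S\log|s-y|\,\sigma(y)\,dy+O(\log\lambda)\Big\}\tag{5.1}$$
locally uniformly in $\mathbb C$. Where $\sigma\le1$, the points of $Z$ can be taken from the design.

Fix $\varepsilon\in(0,1/4)$. Put $\delta=\lceil S_0\lambda\rceil h$, where $S_0\ge1$ is so large that the right side of (4.3) is at most $\varepsilon H(f)$. Define the layer $L=[0,\delta]\cup[1-\delta,1]$ and
$$M=\sup\{f^2(x):\ x\in L,\ Q(f)\le1\}.$$
If $Q(f)\le1$, then (4.3) gives
$$(1-\varepsilon)\,n\|f\|^2\le nh+\varepsilon+n\int_Lf^2,\qquad nH(f)\le C\lambda(1+M).\tag{5.2}$$
In particular $TH(f)\le C\lambda^2(1+M)$. By (4.1), such an $f$ differs from its Taylor polynomial $p$ at $0$ by $o(1)$ on $[0,\ell]$. So $|p|\le2$ at the observation points in that interval.

**THEOREM 5.1.** (i) *Let $0\le\alpha<2/\pi^2$. One can add $\alpha\lambda+O(1)$ points, and none if $\alpha=0$, so that $M\le\exp\{\lambda(\Psi(\alpha)+o(1))\}$.*

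(ii) *Let $\alpha>2/\pi^2$. One can add $\alpha\lambda+O(1)$ points so that $M=O(1)$.*

PROOF. We add points symmetrically and consider only the left end. Let $Q(f)\le1$.

(i) Fix a small $\eta>0$ and then a large $S$. Put $\sigma=\rho+\eta1_{[1,2]}$ and $\tilde U=U+\eta\int_1^2\log|s-y|\,dy$. Add the points at which $\lambda\int_0^y(\rho-1)_+$ reaches a positive integer. They are at least $c\lambda^{-2}$ apart, and shifts of size $O(\lambda^{-3})$ keep them at distance $\lambda^{-3}$ from the design. Together with suitable design points they form a set $Z$ that follows $\sigma$ on $[0,S]$.

Let $g$ be analytic in $|s|<S$ with $\operatorname{Re}g=\tilde U-\int_0^S\log|s-y|\,\sigma\,dy$, and put $F=q_Ze^{\lambda g}$. By (5.1),
$$|F(s)|=\operatorname{dist}(s,Z)\,e^{\lambda(\tilde U(s)+o(1))}.$$
Choose $S_1\in[S-2,S-1]$ midway between two design points. By the residue theorem,
$$p(s)=\sum_{z\in Z,\ z<S_1}\frac{p(z)F(s)}{F'(z)(s-z)}+\frac{F(s)}{2\pi i}\oint_{|\zeta|=S_1}\frac{p(\zeta)\,d\zeta}{F(\zeta)(\zeta-s)}.$$
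We have $\tilde U\ge-2\eta$ on $Z$, and $\tilde U\le\Psi/2+\eta\log(2S_0+2)$ on $[0,2S_0]$. For large $S$ we also have $\tilde U(\zeta)\ge2|\operatorname{Im}\sqrt\zeta|+2$ on the contour. Lemma 4.2 and (5.2) now give
$$\sqrt M\le e^{\lambda(\Psi/2+C\eta)}\big(1+e^{-\lambda}\sqrt{1+M}\big),$$
where $C$ depends only on $S_0$. Since $\Psi\le1$, the term containing $M$ on the right can be absorbed. Let $\eta\to0$.

(ii) We use the method of weak limits of Beurling (1989). Write $\alpha=2\gamma^2/\pi^2$, where $\gamma>1$. In the variable $w=\sqrt s$ the design has density $2\lambda w$. Add points with density $2\lambda(\gamma/\pi-w)_+$, up to $O(1)$ in the counting function. Their number is $\alpha\lambda/2+O(1)$. After shifts of size $O(1/\lambda)$, all observation points in a given bounded range of $w$ are at least $c/\lambda$ apart.

Suppose that $M\to\infty$ along a subsequence. Take $f$ with $Q(f)\le1$ and with $f^2\ge M/2$ somewhere in $[0,\delta]$. Put $W=(2S_0)^{1/2}$ and
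$$F(w)=p(w^2)\exp\{-(w/W)^{2l}\},$$
where $l$ is the largest integer with $9^l\le\sqrt\lambda$. The second factor has modulus $e^{o(\lambda)}$ for $|w|\le3W$. It is at least $1/e$ on $[-W,W]$, and at most $\exp(-\lambda^c)$ for real $|w|\ge2W$.

By (4.2) and (5.2), $|p(w^2)|\le C\lambda\sqrt M$ on $[-3W,3W]$. So the maximum $F^*$ of $|F|$ on that interval is at least $c\sqrt M$, and it is attained at some $w_0\in[-2W,2W]$.

By Lemma 4.2, the function $\log|F/F^*|-2\lambda|\operatorname{Im}w|$ is at most $o(\lambda)$ on the disc $|w-w_0|\le W$. It is at most $0$ on the real diameter. By the two-constants theorem in each half disc, it is at most $o(\lambda)|\operatorname{Im}w|$ for $|w-w_0|\le W/2$. So a subsequence of $F(w_0+z/\lambda)/F^*$ converges to an entire function $F_\infty$ with
$$|F_\infty(0)|=1,\qquad|F_\infty(z)|\le e^{2|\operatorname{Im}z|}.$$
The function $F$ is even and bounded by 2 at the observation points, while $F^*\to\infty$. Hence $F_\infty$ has at least $4\gamma y/\pi-C$ zeros in $[-y,y]$, for every $y>0$. Jensen's formula then gives $\gamma\le1$, a contradiction. □

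We now show that no placement of the added points gives a smaller exponent.

**THEOREM 5.2.** *Suppose that $\lambda=\Lambda_\omega$ and $\limsup r/\lambda<\alpha<2/\pi^2$. Then, wherever $r$ points are added,*
$$\sup_f\,n\|f\|^2/Q(f)\ge\exp\{\lambda(\Psi(\alpha)-o(1))\}.$$
*If $\omega=m$, this remains true when $f$ is restricted to polynomials of degree less than $m$.*

PROOF. We take a function of extremal growth and move its zeros.

*Step 1: the initial function.* Let $f_0=G/T$ on $[\ell,1]$, continued to $[0,\ell]$ by its Taylor polynomial $p_0$ at $\ell$. Then $TH(f_0)\le C$ by (4.1). By Taylor's formula, $p_0$ differs by $o(1)$ on the complex disc $|x|\le\ell$ from the Taylor polynomial of $G/T$ at $0$.

At $s=-1$ we have $Tx=-\lambda^2$. By Theorem 4.1, the terms of the latter polynomial with $j\le m/7$ are positive there, and the term $j=[\lambda]$ equals $e^{\lambda(2+o(1))}$. The other terms sum to $o(1)$. Hence $p_0(-1)\ge e^{\lambda(2-o(1))}$.

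If $\omega=m$, then $T\sim m^2$, and we use instead the normalized Legendre kernel
$$f_0=p_0=\sum_{j<m}\frac{(-x)^j}{j!\,(j+1)!}\prod_{i=1}^j(m^2-i^2),\qquad\|f_0\|=1/m.$$
It has the same two properties.

We use Theorem 4.1.9 of Hörmander (1983). A sequence of subharmonic functions that is locally bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$. If $u_n\to u$ in this sense, then $\limsup\max(u_n-\phi)\le\max(u-\phi)$ on each compact set, for every continuous $\phi$.

By Lemma 4.2, every limit of $\lambda^{-1}\log|p_0|$ is at most $2|\operatorname{Im}\sqrt s|$, with equality at $s=-1$. By the maximum principle it equals $2|\operatorname{Im}\sqrt s|$. So the zeros of $p_0$, each with mass $1/\lambda$, converge weakly to $\rho_0\,ds$.

Fix a small $\eta>0$ and then a large $S$. Let $q_0$ be the monic polynomial in $s$ formed from the zeros of $p_0$ in $|s|<S$. Then $\lambda^{-1}\log|q_0|\to\int_0^S\log|s-y|\,\rho_0\,dy$ in $L^1_{\rm loc}$, and locally uniformly for $|s|>S$. Consequently
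$$\lambda^{-1}\log|p_0/q_0|\le2|\operatorname{Im}\sqrt s|-\int_0^S\log|s-y|\,\rho_0\,dy+o(1)\tag{5.3}$$
locally uniformly in $\mathbb C$. On compact subsets of $|s|<S$ the left side is harmonic, so there (5.3) is an asymptotic equality.

*Step 2: the new zeros.* Take $\rho,U,a,b$ from Lemma 5.1. By symmetry we may assume that at most $r/2$ of the added points have $s\le b^2$.

Let $q_1=q_Z$, where $Z$ consists of design points, contains all those in $[0,b^2]$, and follows $\min(\rho,1)$ on $[0,S]$. Let $q_2$ have as its zeros the added points in $[0,b^2]$. Put $U_e(s)=\int\log|s-y|\,(\rho-1)_+dy$, and normalize $q_2$ by
$$\max_{[0,a^2]}|q_2|e^{-\lambda U_e}=1.$$
Let the maximum be attained at $s_0$. Since $\deg q_2\le\alpha\lambda/2$, the maximum principle gives $|q_2|\le e^{\lambda U_e}$ everywhere. Put
$$Y=q_1q_2/q_0,\qquad f=f_0Y.$$

By Lemma 5.1(ii) and the strict inequality $\limsup r/\lambda<\alpha$, we have $\deg q_1q_2\le\deg q_0$ when $S$ is large. So $Y$ is bounded at infinity, and $p_0Y$ is a polynomial of degree less than $m$. For $|s|\le2S$,
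$$\int_S^\infty\log|s-y|\,(\rho-\rho_0)\,dy=O(S^{-1/2}\log S).$$
Hence (5.1) and (5.3) give, for large $S$ and $n$,
$$|p_0Y|\le e^{\lambda(U+\eta)}\ \text{ for }|s|\le2S,\qquad|Y|\le e^{\lambda\eta}\ \text{ for }|s|\ge2S.\tag{5.4}$$
The second bound is obtained on $|s|=2S$ and extended by the maximum principle.

One of the circles about $s_0$ with radii $\lambda^{-3}$ and $3\lambda^{-3}$ stays at distance at least $\lambda^{-3}$ from $Z$. At some point of that circle, $|q_2|\ge|q_2(s_0)|$. At this point $|p_0Y|\ge e^{\lambda(\Psi/2-\eta)}$. Lemma 4.2, applied to $f$, therefore yields
$$nH(f)\ge e^{\lambda(\Psi-3\eta)}.\tag{5.5}$$

*Step 3: the bound for $Q(f)$.* The function $f$ vanishes at all observation points with $s\le b^2$. There are $O(\lambda)$ observation points with $b^2<s\le2S$, and $U=0$ at each of them. Also $\sum_Xf_0^2\le C\lambda$, by (4.2) and (4.3). So (5.4) gives $\sum_Xf^2\le C\lambda e^{2\lambda\eta}$.

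To bound the derivative, return to the variable $x$ and put $g=f_0-p_0$. This function vanishes on $[0,\ell]$, and $D^mf=D^m(gY)$. For $x\ge\ell$,
$$Y(x)=Y(\infty)+\frac1{2\pi i}\oint_{|\zeta|=\ell/4}\frac{Y(\zeta)}{x-\zeta}\,d\zeta,$$
$$D^m\frac g{x-\zeta}=\frac{D^mg}{x-\zeta}-\frac m{(x-\zeta)^2}\int_\ell^x\Big(\frac{y-\zeta}{x-\zeta}\Big)^{m-1}D^mg(y)\,dy.$$
Here $|(y-\zeta)/(x-\zeta)|\le(y/x)^{1/2}$, because $\operatorname{Re}(y-\zeta)^{-1}\ge1/(2y)$. By Hardy's inequality, the operator $u\mapsto x^{-1}\int_0^x(y/x)^{(m-1)/2}u(y)\,dy$ has norm at most $2/m$ in $L_2$. So the second display has norm at most $C\ell^{-1}\|D^mg\|$. With (5.4), this gives $|f|_\omega\le Ce^{\lambda\eta}|f_0|_\omega$.

Since $n|f_0|_\omega^2\le C$, we conclude that $Q(f)\le e^{3\lambda\eta}$. Now use (5.5) and $n\|f\|^2\ge nH(f)-Q(f)$, and let $\eta\to0$. If $\omega=m$, the function $f$ is a polynomial. □

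## 6. Minimax spline smoothing.

PROOF OF THEOREM 1. The definition of $J$ can be written as
$$nP=c_m(\pi J)^{2m}J/m,\qquad1\le c_m\le4.\tag{6.1}$$
Keep $\varepsilon$ fixed as in Section 5. We write $u\approx u'$ if $\limsup_n|u/u'-1|$ tends to $0$ with $\varepsilon$. Passing to subsequences, we may assume that $r/\Lambda\to\alpha_0\in[0,\infty]$, and that each case distinction below has the same outcome for all $n$.

*Upper bounds.* Apply Lemma 2.2 with $\omega=(1+\varepsilon)\pi\max(J,\tau_0m)$. Put $d=\nu((1+\varepsilon)\omega)$. Lemmas 3.2 and 4.1 give $d\approx N$ and $\Lambda_\omega\approx\Lambda$.

By (5.2) and Theorem 5.1(i) with $\alpha=0$, we have $\kappa_1\le e^{o(m)}$ for either loss. So, by (6.1), the bias term in Lemma 2.2 is $o(N)$.

Let $j>d$, and restrict $f$ to the orthogonal complement of $\varphi_1,\dots,\varphi_{j-1}$. For the $L_2$-loss this gives $\kappa_j\le(\omega/\omega_j)^{2m}$. For the design loss, (4.2) with $\omega_j$ in place of $\omega$ gives $\kappa_j\le Cm^2(\omega/\omega_j)^{2m-1}$. In both cases $\sum_{j>d}\kappa_j=o(N)$, by (3.3).

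For the design loss all $\kappa_j\le1$, which proves the upper bound in (i). For the $L_2$-loss, sum the first inequality of (5.2) over the first $d$ of the $Q$-orthonormal eigenfunctions. Their squares sum to at most $M$ at each point of $L$. Hence
$$(1-\varepsilon)\sum_{j\le d}\kappa_j\le(nh+\varepsilon)d+C\lambda M.$$
If $\lambda=\sqrt{\log m}$, then $\lambda M=o(m)$ without any added points. Otherwise $\lambda\approx\Lambda$.

For assertion (ii), apply Theorem 5.1(i) with $\alpha$ just below $\min(\alpha_0,2/\pi^2)$, or with $\alpha=0$ if $\alpha_0=0$. For small $\varepsilon$ this uses at most $r$ points. For assertion (iii), apply Theorem 5.1(ii) with $2/\pi^2<\alpha<\alpha_0$. It gives $\lambda M=O(\lambda)=o(N)$. Since $\Psi$ is continuous, the upper bounds follow as $\varepsilon\to0$.

*Lower bounds.* If $J\ge\tau_0m$, take $\omega=(1-\varepsilon)\pi J\ge m$. Then $N\omega^{2m}=o(nP)$, by (6.1). If $J<\tau_0m$, take $\omega=m$ and replace each space below by the polynomials of degree less than $m$, so that $a=0$ in Lemma 2.1. In both cases $\nu((1-\varepsilon)\omega)\approx N$ and $\Lambda_\omega\approx\Lambda$.

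For the design loss, let $f$ lie in the span of the first $\nu((1-\varepsilon)\omega)$ functions $\varphi_j$. Without added points, (5.2) and Theorem 5.1 give $nH\le e^{o(m)}Q$. Hence
$$|f|_\omega^2\le(1-\varepsilon)^{2m}H(f)\le\tfrac12\big(\|f\|_n^2+|f|_\omega^2\big).$$
So $\|\cdot\|_n$ is a norm on this span, and $\|D^mf\|^2\le\omega^{2m}\|f\|_n^2$ there. Lemma 2.1 with $I=n$ completes the proof of (i).

For the $L_2$-loss, consider any choice of added points. In the span of the first $\nu(\omega)$ functions $\varphi_j$, require $f$ to vanish at the added points and at the design points in $L$. This costs $r+O(\lambda)=o(N)$ dimensions. On the remaining space $H(f)\le2\|f\|^2$, so (4.3) gives $\sum_Xf^2\le(1+2\varepsilon)n\|f\|^2$. Lemma 2.1 yields
$$nR_n(r)\ge N(1-o(1)).\tag{6.2}$$
This completes the proof of (iii).

We claim also that
$$nR_n(r)\ge\exp\{\Lambda(\Psi(\alpha_0)-o(1))\}.\tag{6.3}$$
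This follows from (6.2) if $\alpha_0\ge2/\pi^2$ or if $\Lambda_\omega<\sqrt{\log m}$. In the remaining case, apply Lemma 2.1 with $d=1$ to the functions $f$ of Theorem 5.2, with $\alpha$ just above $\alpha_0$ and $\varepsilon$ small. For these functions $\|D^mf\|^2/P\le n|f|_\omega^2$. So the risk is at least $\|f\|^2/(\pi^2Q(f))$, which proves (6.3).

It remains to pass from the maximum of (6.2) and (6.3) to their sum. If the exponential term is $o(N)$, there is nothing to prove. If it is at least $cN$, then $\Lambda\to\infty$, and a constant factor can be absorbed in the exponent. This proves (ii). □

REMARKS.

(1) All upper bounds are attained by the ordinary smoothing spline, with $\varepsilon\to0$ sufficiently slowly. For fixed $m$ this estimator falls short of Pinsker's bound; see Remark 1 of Nussbaum (1985) and Carter, Eagleson and Silverman (1992).

(2) If the errors have variance $\sigma^2$, replace $P$ by $P/\sigma^2$ and multiply the risks by $\sigma^2$. So the theorem covers small noise. When $J/m\to\infty$, it gives $\Lambda\sim2mJ/n$. The first relation in (1.1) then holds, but the second fails if $\liminf 2mJ/(n\log J)>1$.

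(3) The class $W_2^m(P)$ is unbounded, which is why the risk can tend to infinity. The inefficiency does not depend on this. Suppose that $\|f\|\le1$ is imposed as well, and that the exponential term in (ii) dominates. Shortening the support of the prior in the proof of (6.3) shows that the risk is still at least $c\min\{1,\,n^{-1}e^{\Lambda(\Psi(r/\Lambda)-o(1))}\}$.

(4) Where the exponential term dominates, Theorem 1 determines its exponent but not its prefactor. The range $N\asymp n$ and sequentially chosen observation points are not treated.
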